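# Trading Random Features for Control Effort: Sharp Asymptotic Bounds for the RBF Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features speed up controllers based on Control Certificate Functions (CCFs), but the construction of Kazemian and Dean spends one block of features on each of the $m$ inputs. We ask how many blocks are needed when the input may be $\kappa$ times larger than the min-norm input. We consider the RBF kernel on a cube of fixed dimension $d<m$, with known drift and nonadaptive data, in the limit of large RKHS norm relative to the actuation margin. If one draw of the features must serve all plants, then $m$ blocks are needed at any effort. If it must serve each plant with probability tending to one, then the optimal number is asymptotically $m/\kappa^2$, provided this is much larger than the logarithm of the block size. At high effort the number descends through the integers and stops at $d+1$, even for unlimited inputs. The lower bounds hold for every feature map and every control law computed from the compressed labels. Random Fourier features with a random projection of the input match them, including the leading constant.

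## 1 Introduction

Controllers that learn from data must be fast enough for real time feedback while remaining certifiable. CCFs reduce safety and stability to an inequality that is affine in the input [1, 19]. When the dynamics are unknown, this inequality can be learned by Gaussian Process (GP) regression with an Affine Dot Product (ADP) compound kernel [5]. Kazemian and Dean [10] approximate that kernel with Random Fourier Features (RF) [16], using one block of $D$ features for the drift and one for each input. Training on $n$ samples then costs $O(n(m+1)^2D^2)$.

Other work addresses both factors in this dimension. Kazemian, Sattar, and Dean [11] introduce a dense basis without the factor $m+1$ and show that it approximates a different kernel. For smooth kernels, deterministic frequencies [9, 15] and spectral convergence of random ones [14] allow much smaller $D$ than the Monte Carlo rate suggests. The lower bounds we know of concern approximation of the kernel [2, 13]. They do not settle what control requires, since a controller only needs one good input at each state and can compensate for a poor model by pushing harder.

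We determine this tradeoff for the RBF kernel in the regimes listed in Theorems 1 and 2. The results are asymptotic, assume known drift and nonadaptive data, and are sharp when $m>d$. The main contribution is the lower bound: in these regimes, no way of mixing states and inputs in the features improves on keeping a suitable number of random input directions. For $2\le m\le d$ and bounded effort, we show that at most one block can be saved.

Several ingredients are borrowed. Reduction to a Gaussian prior is standard in information-based complexity [8]. Random projections have been studied for manifolds [3], polynomial images [22], and Bayesian optimization [20]. The scale of the block size is familiar from the entropy of Gaussian RKHSs [12], and $d+1$ is the usual transversality count for a generic map to have no zeros.

## 2 Background and Problem Setting

Consider $\dot x=f(x)+g(x)u$ with $x\in\mathcal X=[-1,1]^d$ and $u\in\mathbb R^m$. Unmarked norms of vectors are Euclidean, and $\|\cdot\|_{\mathcal X}$ is the supremum norm.

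### 2.1 Control Certificate Functions

For a CCF $C$ with comparison function $\alpha$, the controller must satisfy
$$a(x)+b(x)^\top u\le 0,\qquad a:=\nabla C^\top f+\alpha(C),\quad b:=g^\top\nabla C. \tag{1}$$
We assume that $a$ is known and positive on $\mathcal X$, so the constraint is active. If $\nabla C\ne0$ on $\mathcal X$, every $b$ comes from some $g$, so we call $b$ the plant. The min-norm input $u^*$ has norm $a/\|b\|$.

Let $\mathcal H$ be the RKHS of $\exp(-\|x-x'\|^2/2)$, and write $\|b\|_{\mathcal H}^2=\sum_i\|b_i\|_{\mathcal H}^2$. The unknown plant belongs to
$$\mathcal B_R:=\{b\in\mathcal H^m:\ \|b\|_{\mathcal H}\le R,\ \ \|b(x)\|\ge1\ \ \forall x\in\mathcal X\}.$$
A control law *succeeds with effort* $\kappa\in(1,\infty]$ if it satisfies (1) and $\|u(x)\|\le\kappa\|u^*(x)\|$ at every $x\in\mathcal X$.

### 2.2 Data-driven Controllers with Features

After subtracting the drift, the labels are $z_i=b(x_i)^\top u_i$.

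**Definition 1.** *A $p$-feature scheme chooses any number of points $(x_i,u_i)$ and any map $\varphi:\mathcal X\times\mathbb R^m\to\mathbb R^p$, possibly at random but independently of $b$. Let $\Phi$ have rows $\varphi(x_i,u_i)^\top$. The input $u(x)$ is any measurable function of $x$, these choices, and $\Phi^\top z$.*

For nonadaptive data, this includes the RF controllers of [10, 11] with any error bars. It also includes quadrature and inducing point methods whose features do not depend on the labels.

Throughout, $d$ is fixed and $R\to\infty$. The quantities $m$, $\kappa$, $p$, and the scheme may depend on $R$.

**Definition 2.** *A scheme is* reliable *if $\inf_{b\in\mathcal B_R}\mathbb P(\text{it succeeds on }b)\to1$. It is* uniformly reliable *if $\mathbb P(\text{it succeeds on every }b\in\mathcal B_R)\to1$. For either notion, the* optimal dimension is asymptotic to *$p^*$ if some such scheme has $p\le(1+o(1))p^*$ and every such scheme has $p\ge(1-o(1))p^*$.*

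The error analysis in [10] is of the uniform kind, because the event it requires of the features does not involve the plant.

### 2.3 Random Features Approximation

With independent $\omega_j\sim\mathcal N(0,I_d)$, the RF map is
$$\psi(x):=\sqrt{2/D}\,\big[\sin(\omega_j^\top x),\ \cos(\omega_j^\top x)\big]_{j\le D/2}.$$
The appropriate size of one block will be
$$N:=\frac1{d!}\Big(\frac{2\log R}{\log\log R}\Big)^d .$$

## 3 Results on Features and Control Effort

We modify the ADP features by projecting the input. Draw $P\in\mathbb R^{k\times m}$ uniformly among matrices with orthonormal rows, taking $P=I$ when $k=m$. Set
$$\varphi(x,u):=(Pu)\otimes\psi(x)\in\mathbb R^{kD}.$$
Ridge regression gives an estimate $\hat b$ of $Pb$. We apply $u=P^\top\tilde u$, where
$$\tilde u(x)=\arg\min_{\tilde u\in\mathbb R^k}\|\tilde u\|^2\quad\text{s.t.}\quad a(x)+\hat b(x)^\top\tilde u+\epsilon\|\tilde u\|\le0. \tag{P-RF-SOCP}$$
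Appendix A specifies the data, the ridge parameter, and $\epsilon$.

### 3.1 Feature Bounds

**Theorem 1.** *In the setting of Section 2, let $m\ge d+1$ and let $\kappa\in(1,\infty]$ be bounded away from $1$. The optimal dimension of uniformly reliable schemes is asymptotic to $mN$.*

Thus the factor $m$ in [10] cannot be reduced under a uniform guarantee. It can be reduced when the guarantee is for each plant separately.

**Theorem 2.** *Under the assumptions of Theorem 1, the optimal dimension of reliable schemes is asymptotic to $k^*N$ in each of the following cases.*

- *(i) If $m/(\kappa^2\log N)\to\infty$, then $k^*=m/\kappa^2$.*
- *(ii) If $\kappa=\sqrt m\,N^{\gamma+o(1)}$ for a fixed $\gamma>0$ with $1/\gamma\notin\mathbb Z$, then $k^*=\min\{m,\ d+\lceil1/\gamma\rceil\}$.*
- *(iii) If $\kappa=\infty$, then $k^*=d+1$.*
- *(iv) If $m$ and $\kappa$ are bounded, then $k^*=m$.*

*If instead $2\le m\le d$, and $\kappa$ is bounded and bounded away from $1$, then $(m+o(1))N$ features suffice and $(m-1-o(1))N$ are necessary.*

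All upper bounds are attained by (P-RF-SOCP) with $D=(1+o(1))N$. The proofs are in the appendices.

The theorems also hold with independent Gaussian label noise. For the lower bounds, the noise counts as part of the scheme's randomness. For the upper bounds, each measurement is repeated sufficiently often.

### 3.2 Example and Discussion

Take $d=2$ and $m/\log N\to\infty$. A uniform guarantee needs $m$ blocks in every row below.

| Allowed effort $\kappa$ | Optimal blocks for a reliable scheme |
|---|---|
| $2$ | $m/4$ |
| $10$ | $m/100$ |
| $\sqrt m\,N^\gamma$, $\ 1/3<\gamma<1/2$ | $5$ |
| $\sqrt m\,N^\gamma$, $\ 1/2<\gamma<1$ | $4$ |
| $\sqrt m\,N^\gamma$ with $\gamma>1$, or $\infty$ | $3$ |

Definition 1 imposes no block structure, so the integers deserve an explanation. With fewer than $(k+1-\eta)N$ features, a constant fraction of states have at most $k$ accurately known input directions. With constant probability, the actuation in those directions falls to order $N^{-1/(k-d)}$ at one of these states if $k>d$, and vanishes if $k\le d$. There the controller must either use a very large input or guess.

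We do not determine the optimum between cases (i) and (ii), at integer $1/\gamma$, or for $m\le d$ with unbounded effort. The lower bounds concern the pointwise inequality (1), and do not cover data collected adaptively in closed loop. The $o(1)$ terms decay slowly, and we make no claim about performance at moderate $R$.

## A Proof of Upper Bounds

In both appendices, $c$ and $K$ are positive constants independent of $R$ and $m$, and $R$ is sufficiently large. Let $\mathcal P_r$ be the polynomials of total degree at most $r$, with dimension $M=\binom{r+d}{d}$. Let $\Gamma\subset\mathcal X$ be the tensor grid of $(r+1)^d$ Chebyshev nodes.

For $q\in\mathcal P_r^m$, the following agree up to factors $e^{O(r)}$: the norm $\|q\|_{\mathcal X}$, the maximum of $\|q\|$ on $\Gamma$, and the Euclidean norms of the Chebyshev and monomial coefficients. This follows from discrete Chebyshev orthogonality and the bound $3^j$ on the absolute coefficient sum of the $j$th Chebyshev polynomial.

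Put $r_*=2\log R/\log\log R$. We will use that
$$r/r_*\to t>0\quad\Longrightarrow\quad r^{r/2+o(r)}=R^{t+o(1)}\ \text{ and }\ M/N\to t^d. \tag{2}$$

The first lemma is a spectral convergence bound of the kind in [14], with the leading constant that we need.

**Lemma 1.** *There are $D=(1+o(1))M$ and $\delta_r=r^{-r/2+o(r)}$ such that, with probability $1-o(1)$, the following holds for every $h\in\mathcal H$. Both the degree $r$ Taylor polynomial $T_rh$ at the origin and the ridge estimate $\hat\beta^\top\psi$, where*
$$\hat\beta=\arg\min_\beta\sum_{x\in\Gamma}\big(h(x)-\beta^\top\psi(x)\big)^2+r^{-2r}\|\beta\|^2,$$
*are within $\delta_r\|h\|_{\mathcal H}$ of $h$ on $\mathcal X$.*

*Proof.* Normalize $\|h\|_{\mathcal H}=1$.

**1. Taylor remainders.** Write $h(x)=\mathbb E[\tilde h(\omega)e^{i\omega^\top x}]$ with $\omega\sim\mathcal N(0,I)$ and $\mathbb E|\tilde h|^2=1$. The degree $r$ remainder of $e^{it}$ is at most $|t|^{r+1}/(r+1)!$. Cauchy–Schwarz therefore gives $\|h-T_rh\|_{\mathcal X}\le r^{-r/2+o(r)}$. With probability $1-o(1)$, all $\|\omega_j\|\le\log r$, and then
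$$\|\beta^\top\psi-T_r(\beta^\top\psi)\|_{\mathcal X}\le r^{-r+o(r)}\|\beta\|\qquad\forall\beta. \tag{3}$$

**2. Bounding a polynomial by its values at the frequencies.** The even and odd parts of $\mathcal P_r$ each have dimension $(1/2+o(1))M$. Let $M_0$ be the larger dimension, and set
$$J=D/2=\big\lceil(1+(\log r)^{-1/2})M_0\big\rceil,\qquad\Lambda=\exp\big((\log r)^{3/4}\big).$$
The Remez inequality [4] states that $\sup_\Omega|q|\le(4d|\Omega|/|\Omega'|)^r\sup_{\Omega'}|q|$ for a convex body $\Omega$ and a subset $\Omega'$ of positive measure. Take $\Omega=[-\log r,\log r]^d$. For any fixed $q$ with $\|q\|_{\mathcal X}>\Lambda^r$, it gives
$$\mathbb P(|q(\omega)|\le1)\le4d|\Omega|/\Lambda+\mathbb P(\omega\notin\Omega)\le\Lambda^{-1/2}.$$

Within either parity, the constraints $|q(\omega_j)|\le1$ almost surely define a bounded polytope, and $\|q\|_{\mathcal X}$ is maximized at a vertex. A vertex is determined by at most $M_0$ indices and their signs, giving at most $4^J$ candidates. Each candidate is independent of the remaining frequencies. The maximum thus exceeds $\Lambda^r$ with probability at most $4^J\Lambda^{-(J-M_0)/2}=o(1)$.

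Combining the parities and using Gaussian moments, with probability $1-o(1)$ every complex $q\in\mathcal P_r$ satisfies
$$(\mathbb E|q(\omega)|^2)^{1/2}\le r^{r/2}e^{O(r)}\|q\|_{\mathcal X}\le r^{r/2+o(r)}\max_{j,\pm}|q(\pm\omega_j)|.$$

**3. Approximating $h$.** By Hahn–Banach, there are coefficients with $\sum|c_{j,\pm}|\le r^{r/2+o(r)}$ and $\mathbb E[\tilde hq]=\sum c_{j,\pm}q(\pm\omega_j)$ for all $q\in\mathcal P_r$. The function $\beta_0^\top\psi(x):=\mathrm{Re}\sum c_{j,\pm}e^{\pm i\omega_j^\top x}$ then has Taylor polynomial $T_rh$, and $\|\beta_0\|\le r^{r/2+o(r)}$. By Step 1, its ridge objective is at most $r^{-r+o(r)}$.

Hence $\|\hat\beta\|\le r^{r/2+o(r)}$, and the residual $h-\hat\beta^\top\psi$ is at most $r^{-r/2+o(r)}$ on $\Gamma$. By Step 1 again, this residual is within $r^{-r/2+o(r)}$ of a polynomial in $\mathcal P_r$. Passing from $\Gamma$ to $\mathcal X$ costs only $e^{O(r)}$. ∎

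**Lemma 2.** *Let $q\in\mathcal P_r^m$ have no zero in $\mathcal X$. Let $k<m$, $G=\sqrt{m/k}\,P$, and $r^{-2d}\le\rho<t<1$. Then $\|Gq(x)\|\ge(t-\rho)\|q(x)\|$ on $\mathcal X$, except with probability*
$$o(1)+K\big(r\log^2r/\rho\big)^d\big(te^{(1-t^2)/2}\big)^k,$$
*where the $o(1)$ term depends only on $r$ and $d$.*

*Proof.* Let $\mathcal T=\{q(x)/\|q(x)\|:x\in\mathcal X\}$.

**1. Covering $\mathcal T$.** We use the random separation argument of [7]. Consider $J\ge2$ points of $\mathcal T$ at mutual distance at least $\varepsilon\in(0,1)$. A random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. So some $\ell=d+\lceil2\pi\varepsilon^{-1}\log J\rceil$ hyperplanes avoid the points and separate all pairs.

By [21], $\ell\ge d$ polynomials in $\mathcal P_r$ have at most $(4er\ell/d)^d$ strict sign patterns. This bounds $J$ and yields $J\le K(r\log(r/\varepsilon)/\varepsilon)^d$.

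**2. Projecting two nets.** Take a coarse net of radius $\rho/\log r$ and a fine net of radius $\rho r^{-d}/2$. The fine net has $r^{O(1)}$ points. For a unit vector $v$, Lemma 2.2 of [6] bounds both $\mathbb P(\|Gv\|\le t)$ for $t<1$ and $\mathbb P(\|Gv\|\ge t)$ for $t>1$ by $(te^{(1-t^2)/2})^k$. Outside the stated probability, the following hold:

- Every coarse point has $\|Gv\|\ge t$.
- The difference between each fine point and its nearest coarse point is expanded by at most $\frac12\log r$.
- On the span of $\mathcal T$, $G$ has norm at most $r^d$. This follows from Markov's inequality, since its expected squared Frobenius norm there is at most $M$.

The triangle inequality gives $\|Gv\|\ge t-\rho$ on $\mathcal T$. ∎

*Proof of the upper bounds in Theorems 1 and 2.*

**1. Regression.** By (2), choose $r\sim r_*$ with $R\delta_r\le e^{-r}$. Then $D\sim N$. Sample every state in $\Gamma$ with every coordinate input. Since $P$ has orthonormal rows, the ridge problem splits into the problems of Lemma 1 for the coordinates of $Pb$.

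Let $G=\sqrt{m/k}\,P$. Since $\mathbb E\|Gb\|_{\mathcal H}^2\le R^2$, we have $\|Gb\|_{\mathcal H}\le rR$ with probability $1-o(1)$. Then
$$\|\hat b-Pb\|_{\mathcal X}\le\epsilon/2,\qquad\epsilon:=2re^{-r}\sqrt{k/m}.$$
The remaining $\epsilon/2$ accommodates averaged label noise. Whenever $\|Pb(x)\|>2\epsilon$, (P-RF-SOCP) is feasible, implies (1), and gives
$$\|u(x)\|=\frac{a(x)}{\|\hat b(x)\|-\epsilon}\le\frac{a(x)}{\|Pb(x)\|-2\epsilon}. \tag{4}$$

**2. All inputs.** If $k=m$, the bound on $\|Gb\|_{\mathcal H}$ is automatic and the effort is $1+o(1)$ for all plants simultaneously. This proves every upper bound of size $mN$.

**3. Fewer inputs.** Apply Lemma 2 to $q=T_rb$. We have $\|b-q\|_{\mathcal X}\le e^{-r}$ and $\|G(b-q)\|_{\mathcal X}\le re^{-r}$. If $t-\rho\ge r^{-2d}$, then (4) bounds the effort by
$$(1+o(1))\sqrt{m/k}\,/\,(t-\rho).$$

In case (i), fix a small $\eta>0$ and take $k=\lceil(1+\eta)m/\kappa^2\rceil$. Choose constants $0<\rho<t<1$ with $(t-\rho)\sqrt{1+\eta}>1$. The effort is at most $\kappa$, and the failure probability vanishes because $k/\log r\to\infty$. Now let $\eta\to0$ slowly.

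In cases (ii) and (iii) with $k^*<m$, take $k=k^*$, $t=r^{-d/(k-d)}(\log r)^{-2d-1}$, and $\rho=t/2$. The failure probability vanishes, and the effort is at most $\sqrt m\,N^{1/(k-d)+o(1)}\le\kappa$. ∎

## B Proof of Lower Bounds

Let $w(x)=e^{-\|x\|^2/2}$. The functions $w(x)x^\nu/\sqrt{\nu!}$ form an orthonormal basis of $\mathcal H$ [18]. Hence $\|wq\|_{\mathcal H}\le e^{O(r)}\sqrt{r!}\,\|q\|_{\mathcal X}$ on $\mathcal P_r^m$. By (2), we may choose a new degree $r\sim r_*$, so that $M\sim N$, such that
$$q\in\mathcal P_r^m,\quad\|q\|_{\mathcal X}\le e^{3r}\quad\Longrightarrow\quad\|wq\|_{\mathcal H}\le R. \tag{5}$$

*Proof of the lower bound in Theorem 1.* Fix the scheme's random choices and suppose $p<mM$. The map $b\mapsto\Phi^\top z$ is linear, so it annihilates $wq$ for some nonzero $q\in\mathcal P_r^m$. Normalize $\|q\|_{\mathcal X}=\|q(x_0)\|=1$. By Markov's polynomial inequality, $q$ is $L$-Lipschitz on $\mathcal X$ with $L=\sqrt d\,r^2$.

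Since $m>d$, there is $V\in\mathbb R^{m\times d}$ with orthonormal columns orthogonal to $q(x_0)$. Define
$$b_\pm(x)=2e^{d/2}w(x)\big[4LV(x-x_0)\pm q(x)\big].$$
If $\|x-x_0\|\ge1/(2L)$, the bracket has norm at least $1$. Otherwise its component along $q(x_0)$ has magnitude at least $1/2$. With (5), this shows $b_\pm\in\mathcal B_R$. The two plants receive the same control law, but $b_+(x_0)=-b_-(x_0)$. No input satisfies (1) for both. ∎

*Proof of the lower bounds in Theorem 2.* Until Step 9, assume $m\ge d+1$.

**1. An isotropic basis.** Write $x_l=\cos\theta_l$, and let $\int$ denote the average over $\theta\in[0,\pi]^d$. Put $\chi_0=1$ and $\chi_j(t)=\sqrt2\cos jt$. Define $\xi(\theta)\in\mathbb R^M$ by $\xi_\nu=M^{-1/2}\prod_l\chi_{\nu_l}(\theta_l)$ for $|\nu|\le r$. Then
$$\int\xi\xi^\top=I/M,\qquad\|\xi\|^2\le2^d,\qquad\|\xi(\theta)-\xi(\theta')\|\le Kr\|\theta-\theta'\|.$$
Every $q\in\mathcal P_r$ equals $\zeta_q^\top\xi$ for a vector with $\|\zeta_q\|^2=M\int q^2$.

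Let $j=\lfloor r/(2d)\rfloor$ and $\mathcal F(t)=\big(\sin(jt/2)/(j\sin(t/2))\big)^2$. The function
$$\Psi_{\theta'}(\theta)=\prod_l\big[\mathcal F(\theta_l-\theta_l')+\mathcal F(\theta_l+\theta_l')\big]$$
is a polynomial in $x$ of degree below $r$. It is at least $2^{-d}$ when $\|\theta-\theta'\|_\infty\le1/r$, and at most $K\prod_l(1+r|\theta_l-\theta_l'|)^{-2}$ on $[0,\pi]^d$. Integrating gives
$$\|\zeta_{\Psi_{\theta'}}\|\le K,\qquad\|\zeta_{(\cos t-x_l)\Psi_{\theta'}}\|\le K\big(|t-\theta_l'|+1/r\big). \tag{6}$$

The first bound shows $\|\xi\|\ge c$ everywhere. In the second, take $t=\theta_l$, where $l$ maximizes $|\theta_l-\theta_l'|$. This polynomial vanishes at $\theta$. Evaluating it at $\theta'$ shows that, for fixed $c_1>0$,
$$\operatorname{dist}\big(\xi(\theta'),\operatorname{span}\xi(\theta)\big)\ge c\min\{1,r\|\theta-\theta'\|\}\qquad\forall\theta,\theta'\in[c_1,\pi-c_1]^d. \tag{7}$$

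**2. A random plant.** Let $W\in\mathbb R^{m\times M}$ have independent standard Gaussian entries, and set $b=e^{2r}w\,W\xi/\sqrt m$. We use the Chernoff bound
$$\mathbb P\big(\|\mathcal N(0,I_j)\|\le t\sqrt j\big)\le(\sqrt e\,t)^j. \tag{8}$$
With probability $1-o(1)$, $\|W\|_F\le r\sqrt{mM}$. On this event, a fixed grid of $e^{dr}r^{O(1)}$ points approximates every value of $W\xi$ within $\sqrt m\,e^{-r}$. At each grid point, $\mathbb P(\|W\xi\|\le2\sqrt m\,e^{-r})\le(Ke^{-r})^{d+1}$. So with probability $1-o(1)$, we have $\min\|W\xi\|\ge\sqrt m\,e^{-r}$, and (5) gives $b\in\mathcal B_R$.

By averaging, we can fix the random choices of a reliable scheme so that it fails on this plant with probability $o(1)$. Its control law is then a function of $Y=\Pi W$, where $\Pi$ is an orthogonal projection of rank at most $p$ on the space of matrices. Put $Q=I-\Pi$, so that $QW$ is independent of $Y$.

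Let $v(\theta)=-u/\|u\|$, with $v=0$ if $u=0$. Success implies
$$v^\top W\xi>0\quad\text{and}\quad v^\top W\xi\ge\|W\xi\|/\kappa\qquad\forall\theta. \tag{9}$$

**3. Case (i).** Set $U=\int\|\xi\|v\xi^\top$ and $H=\int\|\xi\|\|W\xi\|$. For every matrix $Z$, Cauchy–Schwarz gives $\int\|\xi\|\|Z\xi\|\le\|Z\|_F/\sqrt M$. So $\|U\|_F\le M^{-1/2}$, and $H$ is $M^{-1/2}$-Lipschitz in $W$. Since $U$ depends only on $Y$,
$$\mathbb E\langle U,W\rangle^2=\mathbb E\langle U,Y\rangle^2+\mathbb E\|QU\|_F^2\le(p+1)/M.$$
Also $\mathbb EH=\mathbb E\|\mathcal N(0,I_m)\|\ge\sqrt{m-1}$, and $\operatorname{Var}H\le1/M$ by the Gaussian Poincaré inequality. On success, $\langle U,W\rangle\ge H/\kappa$. Therefore $p\ge(1-o(1))mM/\kappa^2$.

**4. States with few known directions.** For the other cases, fix an integer $0\le k<m$ and $\eta>0$, and suppose
$$p\le(k+1-\eta)M. \tag{10}$$
Constants may now depend on $k$ and $\eta$.

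Let $S(\theta)$ be the covariance of $(QW)\xi$, so that $Sy=Q(y\xi^\top)\xi$ for $y\in\mathbb R^m$. The covariance of $Y\xi$ is $\|\xi\|^2I-S$. Its trace $\tau$ satisfies $\int\tau\le p/M$. Thus $(k+1)\|\xi\|^2-\tau$ has average at least $\eta$ and is at most $(k+1)2^d$. For small $c_1$, it is at least $\eta/2$ on a set $\Theta\subset[c_1,\pi-c_1]^d$ of measure at least $c$.

Let $E_\theta$ be spanned by eigenvectors for the $k$ smallest eigenvalues of $S(\theta)$, chosen measurably, and let $F_\theta=E_\theta^\perp$. The $(k+1)$st largest eigenvalue of $\|\xi\|^2I-S$ is at most $\tau/(k+1)$. Hence, for $\theta\in\Theta$,
$$\tau(\theta)\le K\quad\text{and}\quad S(\theta)\succeq2c_0I\ \text{ on }F_\theta,\qquad c_0:=\frac{\eta}{4(k+1)}. \tag{11}$$

**5. Ambiguous observations cause failure.** Call $Y$ *$(s,K_0)$-ambiguous* if there are $\theta$ and $Z=QZ$ such that
$$\|Z\|_F\le K_0,\qquad\|(Y+Z)\xi(\theta)\|\le s,$$
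and $S(\theta)$ has at least $m-k$ eigenvalues of size at least $c_0$.

Condition on such a $Y$, and fix its $\theta$ and any $v$ with $\|v\|\le1$. Then $v^\top W\xi$ is Gaussian with standard deviation $\sigma=\|Q(v\xi^\top)\|_F$ and mean at most $s+K_0\sigma$. So it is at most $s$ with probability at least $\pi_0:=\mathbb P(\mathcal N(0,1)\le-K_0)$.

By Anderson's inequality, shifting a centered Gaussian cannot increase the probability of a centered ball. With (8) and $m-k\ge m/(k+1)$, this gives $\mathbb P(\|W\xi\|<c\sqrt m\mid Y)\le\pi_0/2$ for small $c$. With conditional probability at least $\pi_0/2$, we thus have
$$v^\top W\xi\le s\quad\text{and}\quad\|W\xi\|\ge c\sqrt m. \tag{12}$$
This violates (9) if $s=0$ or $s=o(\sqrt m/\kappa)$. The next two steps show that ambiguity, with constant $K_0$, has probability at least $c$.

**6. Ambiguity when $k>d$.** Let $s=r^{-d/(k-d)}$. For $\theta\in\Theta$, use subscripts $E$ and $F$ for components in $E_\theta$ and $F_\theta$. Let $Z_1$ be the orthogonal projection of $W$ onto $\{Q(y\xi^\top):y\in E_\theta\}$, a space of dimension at most $k$. Consider the event
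$$\mathcal A_\theta=\{\|(W\xi)_E\|\le s\}\cap\{\|Y\xi\|\le K\}\cap\{\|Z_1\|_F\le K\}.$$
For large $K$, the three events have probabilities at least $cs^k$, $1/2$, and $1/2$. Each is closed, symmetric, and convex in $W$. The Gaussian correlation inequality [17] states that the probability of an intersection of such events is at least the product of their probabilities. So $\mathbb P(\mathcal A_\theta)\ge cs^k$.

On $\mathcal A_\theta$, the observation $Y$ is $(s,K_0)$-ambiguous. Indeed, the definition of $Z_1$ gives $((Y+Z_1)\xi)_E=(W\xi)_E$. By (11), there is $y\in F_\theta$ of bounded norm with $Sy=((Y+Z_1)\xi)_F$. Take $Z=Z_1-Q(y\xi^\top)$.

It remains to show that some $\mathcal A_\theta$ occurs. Let $\Delta$ be the distance in (7). Given $W\xi(\theta)$, the vector $W\xi(\theta')$ is Gaussian with covariance $\Delta^2I$. Hence
$$\mathbb P(\mathcal A_\theta\cap\mathcal A_{\theta'})\le Ks^k\min\{1,s/\Delta\}^k.$$
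Let $V$ be the measure of the set of $\theta\in\Theta$ for which $\mathcal A_\theta$ occurs. Using (7) and $k>d$,
$$\mathbb EV\ge cs^k,\qquad\mathbb EV^2\le Ks^k\big(s^k+(s/r)^d\big)=2Ks^{2k}.$$
Therefore $\mathbb P(V>0)\ge(\mathbb EV)^2/\mathbb EV^2\ge c$.

**7. Ambiguity when $k\le d$.** Here we obtain $s=0$. Extend $\xi$ periodically. The one-dimensional Sobolev inequality, applied in each coordinate of a cube $\mathcal C$ of side $2/r$, gives
$$\sup_{\mathcal C}\|Y\xi\|^2\le K\sum_{\nu\in\{0,1\}^d}r^{d-2|\nu|}\int_{\mathcal C}\|\partial^\nu Y\xi\|^2\,d\theta.$$
By Parseval, the average of the right side over the center of $\mathcal C$ is at most $K\|Y\|_F^2/M$. This has bounded expectation by (10). So there is $\theta^0\in\Theta$ such that, with probability at least $1/2$, $Y$ belongs to
$$\mathcal G=\Big\{Y\in\operatorname{range}\Pi:\ \sup_{\|\theta-\theta^0\|_\infty\le1/r}\|Y\xi(\theta)\|\le K\Big\}.$$

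Fix $E=E_{\theta^0}$, with orthonormal basis $e_1,\dots,e_k$, and $F=E^\perp$. Since $S$ is $Kr$-Lipschitz, its compression $S_{FF}$ to $F$ is at least $c_0I$ on a cube $\|\theta-\theta^0\|_\infty\le c_2/r$, with $c_2\le1$. On this cube define
$$y(\theta)=S_{FF}^{-1}(Y\xi)_F\in F,\qquad\mu(\theta)=Y\xi-Sy(\theta)\in E.$$
For $Y\in\mathcal G$, both are continuous and bounded by a constant.

Let $q_l=r(\cos\theta^0_l-x_l)\Psi_{\theta^0}$. This polynomial is at least $c$ on the upper $l$th face of the cube and at most $-c$ on the lower one. By (6), $\|\zeta_{q_l}\|\le K$. For a large constant $A$, the $l$th component of the continuous map
$$\theta\mapsto\mu(\theta)+A\sum_{l\le k}q_l\,e_l\in E$$
has opposite signs on these two faces, for each $l\le k$. Fix the last $d-k$ coordinates. The Poincaré–Miranda theorem gives a zero $\theta$ of this map. If $k=0$, any point will do.

Put $W_0=A\sum_{l\le k}e_l\zeta_{q_l}^\top$ and $Z=QW_0-Q(y\xi^\top)$, evaluated at this zero. Both have bounded norm, and
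$$(Y+\Pi W_0+Z)\,\xi(\theta)=0.$$
So every element of $\mathcal G+\Pi W_0$ is $(0,K_0)$-ambiguous. The matrix $W_0$ is deterministic. The Gaussian change of measure and Cauchy–Schwarz give
$$\mathbb P(Y\in\mathcal G+\Pi W_0)\ge\mathbb P(Y\in\mathcal G)^2e^{-\|W_0\|_F^2}\ge c.$$

**8. Cases (ii)–(iv).** Take $k=k^*-1$, passing to a subsequence on which it is constant. If $k\le d$, use Step 7. Otherwise use Step 6, where $s$ is of order $N^{-1/(k-d)}$. Then $s=o(\sqrt m/\kappa)$, because $k-d<1/\gamma$ in case (ii) and $\kappa$ is bounded in case (iv).

By Step 5, (10) forces a failure probability bounded away from zero. It therefore cannot hold along any subsequence for a reliable scheme. Since $\eta$ is arbitrary, $p\ge(k^*-o(1))N$.

**9. The case $2\le m\le d$.** Let $W$ have $m-1$ rows, and take
$$b=w\cdot\big(e^{d/2},\ e^{2r}W\xi\big).$$
The first coordinate ensures $\|b(x)\|\ge1$, so $b\in\mathcal B_R$ with probability $1-o(1)$ by (5). The statistic $\Phi^\top z$ is affine in $W$, so the control law is again a function of $\Pi W$.

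Suppose $p\le(m-1-\eta)M$. Apply Steps 4, 5, and 7 to $W$ with $k=m-2$, and use (12) for the last $m-1$ coordinates of $v$. With probability at least $c$, there is a state where $v^\top b\le e^{d/2}$ and $\|b\|\ge ce^{2r}$. Success requires $v^\top b\ge\|b\|/\kappa$, which is impossible there for bounded $\kappa$. ∎
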